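\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsfonts, amsthm}
\usepackage[english]{babel}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\SI}{\textup{\textsf{(SI)}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\large\textbf{On the sharp covariance rate in the invariance principle\\ for empirical processes of associated sequences\\ with stochastically increasing pairs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical process of a strictly stationary associated sequence with uniform marginals, each term of which is stochastically increasing in every other term. V.\,Demichev proved the invariance principle for such sequences when the covariances are $O(k^{-\alpha})$ with $\alpha>(5+\sqrt{17})/4\approx 2.28$. We prove it when they are $o(k^{-3/2})$ and show that this rate is best possible. For every positive nonincreasing bound that is not $o(k^{-3/2})$, there is a sequence of this kind whose covariances obey the bound and whose empirical process is not tight.
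\end{abstract}

\textbf{Introduction}

The dependence within an associated family of random variables is largely governed by its covariances (see \cite{BS2007}). By Newman's theorem \cite{N1980}, their summability is enough for the central limit theorem for a square-integrable stationary sequence. For empirical distribution functions one also needs tightness, and it is natural to ask how fast the covariances must decay to guarantee it.

Suppose that the marginals are uniform and the covariances are $O(k^{-\alpha})$. The invariance principle in the Skorokhod space was obtained by Yu \cite{Y1993} for $\alpha>15/2$, by Shao and Yu \cite{SY1996} for $\alpha>(3+\sqrt{33})/2$, and by Louhichi \cite{L2000} for $\alpha>4$. The work closest to ours is that of Demichev \cite{D2015}. He reached $\alpha>(5+\sqrt{17})/4$ under the additional assumption that any two terms of the sequence are stochastically increasing in each other.

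We find the exact rate in Demichev's setting. A positive nonincreasing bound on the covariances guarantees the invariance principle there if and only if it is $o(k^{-3/2})$. In particular, the exponent $\alpha$ is sufficient exactly when $\alpha>3/2$, and summability of the covariances is not sufficient. The proof of convergence uses dyadic chaining, as in \cite{D2015}, but replaces the moment estimate for a single increment by an estimate for all increments of a given length together. The counterexample is constructed in the last section.

\textbf{Invariance principle}

A family $\{X_t,\;t\in T\}$ is \emph{associated} \cite{EPW1967} if any two bounded coordinate-wise nondecreasing functions of finitely many $X_t$ have nonnegative covariance. Independent variables are associated. The property is preserved by unions of mutually independent families, by nondecreasing maps, and by convergence of finite-dimensional distributions. For a square-integrable associated family, disjoint finite $I,J\subset T$, and real Lipschitz functions $f,g$, one has \cite[Theorem 1.5.3]{BS2007}
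\begin{equation}
|\cov(f(X_i,\,i\in I),\,g(X_j,\,j\in J))|\le\sum_{i\in I}\sum_{j\in J}{\sf Lip}_i(f)\,{\sf Lip}_j(g)\,\cov(X_i,X_j), \label{lip}
\end{equation}
where ${\sf Lip}_i$ denotes the Lipschitz constant in the $i$th variable.

Throughout, unless stated otherwise, $\X=\{X_k,\;k\in\mathbb Z\}$ is a strictly stationary associated sequence and $X_0$ is uniform on $[0,1]$. The condition introduced in \cite{D2015} reads

\SI\quad for all $k\ne l$ and all $x$, the function $y\mapsto\P(X_k>x\,|\,X_l=y)$ is nondecreasing.

It is equivalent to the concavity, in each variable separately, of the copula of every pair $(X_k,X_l)$ \cite[Corollary 5.2.11]{N2006}. Write
$$H_k(s,t)=\cov(\ind\{X_0\le s\},\ind\{X_k\le t\})\ge0,\qquad h_k=\sup_{s,t}H_k(s,t),\qquad \bar h_n=\sum_{k\ge n}h_k .$$
By Hoeffding's identity, $\cov(X_0,X_k)=\int_0^1\!\int_0^1H_k(s,t)\,ds\,dt\le h_k$. Under \SI\ there is a converse, due to Matu{\l}a \cite{M2004}:
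\begin{equation}
h_k\le4\,\cov(X_0,X_k),\qquad k\in\mathbb N. \label{mat}
\end{equation}
Indeed, the integral of a nonnegative concave function on $[0,1]$ is at least half its maximum, and this can be applied to $H_k$ in each variable. The empirical process is
\begin{equation}
G_n(x)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\ind\{X_i\le x\}-\P(X_i\le x)\bigr). \label{emp}
\end{equation}

\textbf{Theorem 1}. \emph{Let \SI\ hold, and let
\begin{equation}
\sum_{k\ge n}\cov(X_0,X_k)=o(n^{-1/2}),\qquad n\to\infty, \label{cond}
\end{equation}
which is the case if $\cov(X_0,X_k)=o(k^{-3/2})$. Then $G_n$ converges weakly in $D([0,1])$ to a centered Gaussian process $G$ with continuous paths and
\begin{equation}
\cov(G(x),G(y))=\sum_{k\in\mathbb Z}\cov(\ind\{X_0\le x\},\ind\{X_k\le y\}). \label{limcov}
\end{equation}
The conclusion holds without \SI\ if $(\ref{cond})$ is replaced by $\bar h_n=o(n^{-1/2})$.}

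\textbf{Theorem 2}. \emph{Let $a_k$, $k\in\mathbb N$, be positive and nonincreasing, with $\limsup_k k^{3/2}a_k>0$. There exists a strictly stationary associated sequence $\X$ with uniform marginals on $[0,1]$ which satisfies \SI\ and
$$\cov(X_0,X_k)\le h_k\le a_k,\qquad k\in\mathbb N,$$
and for which the distributions of $G_n$ are not tight in $D([0,1])$, although the finite-dimensional distributions converge to those of a continuous Gaussian process.}

As in \cite{L2000} and \cite{D2015}, the convergence extends to other continuous marginals. The space $D([-\infty,\infty])$ is identified with $D([0,1])$ through an increasing homeomorphism of the two intervals.

\textbf{Corollary 1}. \emph{Let $\X$ be a strictly stationary associated sequence which satisfies \SI\ and has a continuous marginal distribution function $F$. If $\sum_{k\ge n}\cov(F(X_0),F(X_k))=o(n^{-1/2})$, then the processes $(\ref{emp})$ converge weakly in $D([-\infty,\infty])$ to a centered Gaussian process with covariance $(\ref{limcov})$.}

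\textbf{Proof}. The variables $F(X_k)$ are uniform and associated, and they have the same copulas as the $X_k$. So Theorem 1 applies to their empirical process $\widetilde G_n$. Almost surely $G_n=\widetilde G_n\circ F$, and the map $y\mapsto y\circ F$ is continuous at every continuous $y$. $\square$

We shall use Newman's comparison with independent blocks \cite{N1980} in the following form. Put $\Lambda(m)=\sum_{r=1}^m\bar h_r$, and let $g(x)=\sum_rc_r\ind\{x\le t_r\}$ be a finite sum. Split $\{1,\dots,n\}$ into consecutive blocks of lengths $n_1,\dots,n_L$, and let $Y_l$ be the sum of $g(X_i)-\E g(X_i)$ over the $l$th block. Let $S=\sum_lY_l$, and let $S^*$ be a sum of independent variables distributed as $Y_1,\dots,Y_L$. Then
\begin{equation}
|\E e^{\mathrm i\omega S}-\E e^{\mathrm i\omega S^*}|\le4\omega^2\Bigl(\sum_r|c_r|\Bigr)^2\sum_{l=1}^L\Lambda(n_l),\qquad\omega\in\mathbb R. \label{char}
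\end{equation}
To see this, separate $Y_l$ from $Y_{l+1}+\dots+Y_L$ for $l=1,\dots,L-1$ in turn. Each time, apply (\ref{lip}) to the real and imaginary parts of the exponentials, viewed as functions of the associated variables $\ind\{X_i\le t_r\}$. The sum of $h_{i'-i}$ over all $i$ in the $l$th block and all $i'$ beyond that block equals $\Lambda(n_l)$, and (\ref{char}) follows.

For $j\ge0$ let $\mathcal D_j$ be the partition of $(0,1]$ into $2^j$ intervals $(s,t]$ of equal length. Set
$$S_n(I)=\sum_{i=1}^n\bigl(\ind\{X_i\in I\}-|I|\bigr),\qquad T_n(j,\lambda)=\sum_{I\in\mathcal D_j}\E\,(|S_n(I)|-\lambda)_+^2,\quad\lambda>0.$$
Theorem 1 rests on two estimates for $T_n$. In the rest of this section, $C$ denotes constants that depend only on the number $C_0$ below.

\textbf{Lemma 1}. \emph{Let $\bar h_r\le C_0r^{-1/2}$, $r\in\mathbb N$. If $n=n_1+\dots+n_L$ with $n_l\in\mathbb N$, then for all $j\ge0$ and $\lambda>0$
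$$T_n(j,\lambda)\le16\sum_{l=1}^LT_{n_l}(j,\lambda/8)+Cn^42^{-j/3}\lambda^{-6}+C2^j\sum_{l=1}^L\Lambda(n_l).$$}

\textbf{Proof}. Let $I=(s,t]\subset(0,1]$. The covariance of $\ind\{X_0\in I\}$ and $\ind\{X_k\in I\}$ is at most $\min\{|I|,2h_k\}$ in absolute value. Taking $r=\lceil|I|^{-2/3}\rceil$, we get
\begin{equation}
\E S_m(I)^2\le m(2r|I|+4\bar h_r)\le Cm|I|^{1/3},\qquad m\in\mathbb N. \label{var}
\end{equation}

Define $Y_l$, $S=S_n(I)$ and $S^*$ as above, with $g$ the indicator of $I$. Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\chi(z)=\int\cos(\omega z)\widehat\chi(\omega)\,d\omega$ with an integrable $\widehat\chi$. The function
$$\psi(z)=z^2-2\int\frac{1-\cos\omega z}{\omega^2}\,\widehat\chi(\omega)\,d\omega$$
satisfies $\psi(0)=\psi'(0)=0$ and $\psi''=2(1-\chi)$. Hence $(|z|-2)_+^2\le\psi(z)\le(|z|-1)_+^2$. Dividing (\ref{char}) by $\omega^2$ and letting $\omega\to0$ gives $|\E S^2-\E(S^*)^2|\le32\sum_l\Lambda(n_l)$. Using (\ref{char}) also under the integral sign, we obtain
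$$(\lambda/2)^2\,|\E\psi(2S/\lambda)-\E\psi(2S^*/\lambda)|\le C\sum_l\Lambda(n_l).$$
Consequently,
\begin{equation}
\E(|S|-\lambda)_+^2\le\E(|S^*|-\lambda/2)_+^2+C\sum_l\Lambda(n_l). \label{dec}
\end{equation}

The Fuk--Nagaev inequality \cite{FN1971} for sums of independent centered variables states that, whenever $\sum_l\E Y_l^2\le\sigma^2$,
$$\P(|S^*|>x)\le\sum_l\P(|Y_l|\ge y)+2e^{x/y}\bigl(1+xy/\sigma^2\bigr)^{-x/y},\qquad x,y>0.$$
Take $y=x/4$ and, in view of (\ref{var}), $\sigma^2=Cn|I|^{1/3}$. Integration against $2(x-\lambda/2)_+\,dx$ yields
$$\E(|S^*|-\lambda/2)_+^2\le16\sum_l\E(|Y_l|-\lambda/8)_+^2+Cn^4|I|^{4/3}\lambda^{-6}.$$
Insert this into (\ref{dec}) and sum over $I\in\mathcal D_j$. $\square$

The last term in Lemma 1 grows with the number of intervals. The next proof shows that only $O(n/\lambda)$ intervals are needed at the level $\lambda$.

\textbf{Lemma 2}. \emph{Let $\bar h_r\le C_0r^{-1/2}$, $r\in\mathbb N$. There is $K=K(C_0)$ such that
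$$T_n(j,\lambda)\le Kn^{5/4}\lambda^{-1/2},\qquad n\in\mathbb N,\quad j\ge0,\quad\lambda\ge\sqrt n.$$}

\textbf{Proof}. We may assume $\lambda<n$, since otherwise $T_n(j,\lambda)=0$. Let $j_0$ be the least integer with $n2^{-j_0}\le\lambda/2$, so that $2^{j_0}<4n/\lambda$. Denote by $\nu(I)$ the number of points $X_1,\dots,X_n$ in $I$. If $j\ge j_0$ and $I\in\mathcal D_j$, then $-\lambda/2\le S_n(I)\le\nu(I)$. The function $(x-\lambda)_+^2$ is superadditive on $[0,\infty)$. Thus, for $I'\in\mathcal D_{j_0}$,
$$\sum_{I\in\mathcal D_j,\;I\subset I'}(|S_n(I)|-\lambda)_+^2\le(\nu(I')-\lambda)_+^2\le(|S_n(I')|-\lambda/2)_+^2 .$$
It follows that
\begin{equation}
T_n(j,\lambda)\le T_n(\min\{j,j_0\},\lambda/2),\qquad j\ge0. \label{coarse}
\end{equation}

Put $L=320^4$ and argue by induction on $n$. For $n<L$ we have $T_n(j,\lambda)\le\sum_I\E S_n(I)^2\le n^2$, so the claim holds if $K\ge L^{5/4}$. For $n\ge L$ write $n=n_1+\dots+n_L$ with $1\le n_l\le2n/L$, and apply Lemma 1 to the right-hand side of (\ref{coarse}). The induction hypothesis is applicable because $\lambda/16\ge\sqrt{n_l}$. Also $\sum_l\Lambda(n_l)\le2C_0\sqrt{Ln}$. Since $\lambda\ge\sqrt n$,
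\begin{align*}
T_n(j,\lambda)&\le64KL(2n/L)^{5/4}\lambda^{-1/2}+Cn^4\lambda^{-6}+C\sqrt L\,n^{3/2}\lambda^{-1}\\
&\le\bigl(160KL^{-1/4}+2C\sqrt L\bigr)n^{5/4}\lambda^{-1/2}.
\end{align*}
As $160L^{-1/4}=1/2$, it suffices to take $K=\max\{L^{5/4},4C\sqrt L\}$. $\square$

\textbf{Proof of Theorem 1}. By (\ref{mat}), it is enough to prove the last assertion. So let $\bar h_n=o(n^{-1/2})$, which gives $\Lambda(m)=o(\sqrt m)$.

The convergence of finite-dimensional distributions is standard (cf. \cite{N1980}, \cite{D2014}) and requires only $\sum_kh_k<\infty$. Use (\ref{char}) with $\omega/\sqrt n$ in place of $\omega$ and with blocks of a fixed length $m$, the last one possibly shorter. As $n\to\infty$, the right-hand side tends to a fixed multiple of $\Lambda(m)/m$, while $S^*/\sqrt n$ tends in law to a centered normal variable with variance $\E Y_1^2/m$. As $m\to\infty$, we have $\Lambda(m)/m\to0$ and $\E Y_1^2/m\to\sum_k\cov(g(X_0),g(X_k))$. The Cram\'er--Wold device now applies.

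We turn to tightness. Fix $\varepsilon\in(0,1)$ and let $J=J(n)$ be the least integer with $2^{-J}\sqrt n\le\varepsilon$. Put $M_j=n^{-1/2}\max_{I\in\mathcal D_j}|S_n(I)|$ and $t_j=2^{-j}\lfloor2^jt\rfloor$. Then $|G_n(t_j)-G_n(t_{j-1})|\le M_j$. The monotonicity of the empirical distribution function gives $|G_n(t)-G_n(t_J)|\le M_J+\varepsilon$. Hence, for $d<J$,
\begin{equation}
\sup_{|t-s|\le2^{-d}}|G_n(t)-G_n(s)|\le4\sum_{j=d}^JM_j+2\varepsilon. \label{chain}
\end{equation}

Fix an integer $L\ge128\varepsilon^{-2}$, and for $0\le j\le J$ set
$$x_j=\varepsilon\bigl(2^{-j/48}+2^{-(J-j)/48}\bigr),\qquad L_j=2^{J-j}L.$$
Then $\sum_jx_j\le140\varepsilon$, $\;x_j^2L_j\ge128$, and $L_j\le2L\sqrt n/\varepsilon$. To estimate $M_j$, split $n$ into $L_j$ parts $n_l$ that differ by at most one. These parts tend to infinity with $n$, uniformly in $j$. Therefore $\sum_l\Lambda(n_l)\le\delta_n\sqrt{L_jn}$, where $\delta_n\to0$ does not depend on $j$. For large $n$ we also have $n_l\le2n/L_j\le(x_j\sqrt n/8)^2$. By Markov's inequality and Lemmas 1 and 2,
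\begin{align*}
\P(M_j>2x_j)&\le\frac{T_n(j,x_j\sqrt n)}{nx_j^2}
\le C\Bigl(L_j^{-1/4}x_j^{-5/2}+2^{-j/3}x_j^{-8}+\delta_n2^jn^{-1/2}L_j^{1/2}x_j^{-2}\Bigr)\\
&\le C\varepsilon^{-8}\Bigl(2^{-j/6}+\bigl(L^{-1/4}+\delta_n\sqrt L\bigr)2^{-(J-j)/6}\Bigr).
\end{align*}
Sum over $d\le j\le J$, let $n\to\infty$, and then let $L\to\infty$. In view of (\ref{chain}),
$$\limsup_{n\to\infty}\P\Bigl(\sup_{|t-s|\le2^{-d}}|G_n(t)-G_n(s)|>1122\,\varepsilon\Bigr)\le C\varepsilon^{-8}2^{-d/6}.$$
For each $\varepsilon$ the right-hand side tends to zero as $d\to\infty$. Since $G_n(0)=0$ a.s., \cite[Theorem 15.5]{B1968} shows that the sequence $G_n$ is tight and that its limit has continuous paths. $\square$

\textbf{Optimality of the rate}

Here is the idea behind Theorem 2. Divide $[0,1]$ into $\sqrt n$ equal cells and move each observation to the next cell with probability close to $1/2$. If all observations in some cell are moved during $n$ consecutive steps, then $G_n$ acquires an increment of order one over a single cell. When this cell is chosen at random, $H_k$ changes only by $O(n^{-3/2})$. However, the change is concentrated near the diagonal and destroys \SI.

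We cancel this effect by driving the remaining moves with Gaussian variables. Their correlations are nonnegative, but are lowered for observations lying in the same cell. Such correlations exist provided no cell is overcrowded, so overcrowding has to be excluded first without losing association. Finally, the procedure is repeated on infinitely many scales.

We shall use the following well-known consequence of the conditional covariance formula.

\textsf{(P)}\quad Let $\xi$ be an associated sequence, and let a sequence $\zeta$ be conditionally associated given $\xi$. Suppose that for every bounded nondecreasing $f$ of finitely many coordinates, $\E(f(\zeta)\,|\,\xi)$ is a nondecreasing function of finitely many terms of $\xi$. Then $\zeta$ is associated.

Call a stationary sequence $R$\emph{-dependent} if its terms with indices $i\le0$ are jointly independent of those with $i\ge R$. Let $\mathcal C$ be the class of strictly stationary associated sequences $\X$ with uniform marginals which satisfy \SI, are $R$-dependent for some $R$, and are such that $(X_0,X_k)$ has a density $p_k$ for each $k\in\mathbb N$. Put $d_k(\X)=\|p_k-1\|_{L_\infty([0,1]^2)}$.

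In the next two lemmas an $R$-dependent $\X\in\mathcal C$ is fixed, $m$ is a large integer, and
$$N=m^2,\qquad n=m^4,\qquad\mathcal M=\mathbb Z\cap[N/3,2N/3].$$
A \emph{window} is a set of $n$ consecutive integers. Asymptotic notation refers to $m\to\infty$, and a quantity is \emph{negligible} if it is $O(m^{-p})$ for every $p$. The probability space is extended whenever necessary. Let $V_i$, $i\in\mathbb Z$, be independent, uniform on $\{1,\dots,m\}$, and independent of $\X$. Set
$$Q_i=\lceil mX_i\rceil,\qquad U_i^0=m(Q_i-1)+V_i .$$
Thus $U_i^0$ is uniform on $\{1,\dots,N\}$.

\textbf{Lemma 3}. \emph{For all large $m$ there is an associated $7n$-dependent sequence $U$ with values in $\{1,\dots,N\}$ such that $(\X,U^0,U)$ is strictly stationary, $\P(U_0\ne U_0^0)$ is negligible, and $U$ takes each value from $\mathcal M$ at most $11N$ times in every window.}

\textbf{Proof}. Consider a sequence $x$ with values in $\{1,\dots,A\}$, and suppose that some intervals of integers are declared \emph{high} and some \emph{low}. To \emph{overwrite} $x$ means to replace $x_i$ by $A$ if $i$ lies in a high interval, and by $1$ if $i$ lies in a low interval but in no high one. The result is nondecreasing in $x$ and in the family of high intervals, and nonincreasing in the family of low intervals. We overwrite three times.

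\emph{Step 1.} Declare a window $W$ high if one of the sums
$$\sum_{i\in W}\bigl(\ind\{Q_i>a\}-\P(Q_i>a)\bigr),\qquad1\le a\le m,$$
exceeds $m^3$, and low if one of them is less than $-m^3$. Overwrite $Q$, with $A=m$, and call the result $Q'$. It is a nondecreasing function of $Q$, hence associated. Split each sum according to the residue of $i$ modulo $R$ and apply Hoeffding's inequality \cite{H1963}. This shows that a given window is high or low with probability at most $2mRe^{-2m^2/R^2}$.

In a high or low window $Q'$ takes only the values $1$ and $m$. In any other window $Q$ takes each value at most $3m^3$ times. So in every window $Q'$ takes each of the values $2,\dots,m-1$ at most $3m^3$ times.

\emph{Step 2.} Fix a nonrandom $c\in\{1,\dots,m\}^{\mathbb Z}$. For a window $W$ put $W_a=\{i\in W:c_i=a\}$. Declare $W$ high if for some $1\le a,v\le m$ the sum
$$\sum_{i\in W_a}\bigl(\ind\{V_i>v\}-\P(V_i>v)\bigr)$$
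exceeds $m^2+|W_a|/m$, and low if for some $a,v$ it is less than $-(m^2+|W_a|/m)$. We have $(m^2+|W_a|/m)^2\ge4m|W_a|$. By Hoeffding's inequality, $W$ is therefore high or low with probability at most $2m^2e^{-8m}$, whatever $c$ is.

Using these windows, overwrite the sequence $m(c_i-1)+V_i$, with $A=N$, and call the result $\xi(c)$. In any window $W$ it takes a value $u\in\mathcal M$ at most $3|W_a|/m+2m^2$ times, where $a=\lceil u/m\rceil$. For large $m$ we have $1<a<m$. So for $c=Q'$ this number is at most $11N$.

\emph{Step 3.} The sequence $\xi(c)$ need not be monotone in $c$. We repair this by rare independent modifications, in the spirit of sprinkling in percolation theory. Put $q=4nm^3e^{-8m}<1$. Let $\tau_k$, $k\in\mathbb Z$, be independent, uniform on $[0,1]$, and independent of $(\X,V)$. Declare $\Delta_k=[k-2n,k+2n]$ high if $\tau_k>1-qc_k/m$, and low if $\tau_k<q(1-c_k/m)$. Overwrite $\xi(c)$ using these intervals, call the result $U(c)$, and set $U=U(Q')$.

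Overwriting creates no new values from $\mathcal M$, so the bound $11N$ persists. The probability that the index $0$ is overwritten in one of the three steps is negligible, and hence so is $\P(U_0\ne U_0^0)$. The construction commutes with shifts, and $U_i$ is a function of $(X_l,V_l,\tau_l)$, $|l-i|<3n$. This gives stationarity, and also $7n$-dependence once $n\ge R$.

It remains to prove association. For fixed $c$ the sequence $U(c)$ is a nondecreasing function of $(V,\tau)$, so it is associated. Let $f$ be a nondecreasing function of finitely many coordinates, and let $c'$ be obtained from $c$ by adding $1$ to a single term $c_i$. By \textsf{(P)} it is enough to show that $\E f(U(c'))\ge\E f(U(c))$.

Let $E$ be the event that, in Step 2, some window containing $i$ is high or low for $c$ or for $c'$. It depends only on $V_l$, $|l-i|<n$, and $\P(E)\le4nm^2e^{-8m}=q/m$. Outside $E$ we have $\xi(c)\le\xi(c')$. In all cases $\xi(c)$ and $\xi(c')$ coincide off $\Delta_i$, and their terms there depend only on $V_l$, $|l-i|>n$.

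Denote by $f^+$ the value of $f(U(c))$ when $\Delta_i$ is forced to be high, and by $f^-$ its value when $\Delta_i$ is forced to be low and not high. By the preceding remarks, $f^+$ and $f^-$ are the same for $c$ and $c'$, and the pair $(f^+,f^-)$ is independent of $E$. Whichever of $\xi(c)$, $\xi(c')$ is used, and whatever the status of $\Delta_i$ is, the value of $f$ lies in $[f^-,f^+]$. So replacing $\xi(c)$ by $\xi(c')$ lowers the expectation of $f$ by at most $\P(E)\,\E(f^+-f^-)$. Then replacing $c_i$ by $c_i+1$ in the rule for $\Delta_i$ raises it by exactly $(q/m)\,\E(f^+-f^-)$. The total change is nonnegative. $\square$

\textbf{Lemma 4}. \emph{Let $0<\theta\le1/10$, and let $\X\in\mathcal C$ satisfy $\sup_kd_k(\X)\le1/2$. For all large $m$ there is $\X'\in\mathcal C$ such that}

(a) \emph{$\P(|X_i'-X_i|>2/m)\le1/m$ for all $i\in\mathbb Z$;}

(b) \emph{$d_k(\X')\le d_k(\X)+2\theta N^{-3}\,\ind\{k<8n\}$ for all $k\in\mathbb N$;}

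(c) \emph{with probability at least $\theta/400$, some interval $I\subset[0,1]$ with $|I|\le2/N$ contains at least $n|I|+\sqrt n/3$ of the points $X_1',\dots,X_n'$.}

\textbf{Proof}. \emph{Step 1: forced moves.} Put $\delta=\theta N^{-3}/100$ and $\rho=(1-\delta)^{2n}$, and note that $\rho\to1$. Let $\eta_{l,u}$, $l\in\mathbb Z$, $u\in\mathcal M$, be independent Bernoulli variables with mean $\delta$. Set
$$\zeta_i(u)=\max\{\eta_{l,u}:\;i-2n<l\le i\},\qquad u\in\mathcal M.$$
For the other $u\in\{1,\dots,N\}$ let $\zeta_i(u)$ be further independent Bernoulli variables with mean $1-\rho$. Then $\P(\zeta_i(u)=0)=\rho$ for all $i,u$, and
$$\P(\zeta_0(s)=\zeta_k(t)=0)=\rho^2(1+e_k(s,t)),\qquad k\in\mathbb N.$$
Here $e_k(s,t)=(1-\delta)^{k-2n}-1$ if $s=t\in\mathcal M$ and $k<2n$, and $e_k(s,t)=0$ otherwise. For large $m$ we have $0\le e_k\le3n\delta=0.03\,\theta/N$.

\emph{Step 2: Gaussian correlations.} Put $F(0)=0$, $F(N+1)=1$, and $F(s)=(s-1+\rho/2)/N$ for $1\le s\le N$. Define
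$$b(s)=F(s)(1-F(s)),\qquad w_k=\Bigl(1-\frac{|k|}{8n}\Bigr)_+,\qquad\bar p_k(s,t)=N^2\,\P(U_0^0=s,\,U_k^0=t).$$
For $k\in\mathbb N$ the number $\bar p_k(s,t)$ is an average of $p_k$ over a square. So $|\bar p_k-1|\le d_k(\X)\le1/2$, and $\bar p_k=1$ if $k\ge R$. For $k\in\mathbb N$ and $1\le s,t\le N$ set
$$y_k(s,t)=\frac{4\theta w_kb(s)b(t)}{\rho^2N\bar p_k(s,t)},\qquad r_k(s,t)=\sin\Bigl(\frac\pi2\cdot\frac{y_k(s,t)-e_k(s,t)}{1+e_k(s,t)}\Bigr).$$
Both quantities are $O(1/N)$ uniformly, and both vanish for $k\ge8n$. If $e_k(s,t)>0$, then $w_k\ge3/4$ and $b(s)=b(t)\ge1/5$, so $y_k(s,t)\ge0.08\,\theta/N$. Therefore $r_k\ge0$ everywhere.

Let $\mathcal U_A$ be the set of sequences $u\in\{1,\dots,N\}^{\mathbb Z}$ that take each value from $\mathcal M$ at most $AN$ times in every window. For $u\in\mathcal U_{22}$ define a symmetric matrix $\Sigma(u)$ by $\Sigma_{ii}=1$ and $\Sigma_{il}=r_{l-i}(u_i,u_l)$, $i<l$. We claim that it is nonnegative definite. Since $w$ is a positive definite sequence, the matrix
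$$\Gamma_{il}=\frac{2\pi\theta}{\rho^2N}\,w_{l-i}\,b(u_i)b(u_l),\qquad i,l\in\mathbb Z,$$
is nonnegative definite. The sum of the absolute values in a row of $\Sigma-\mathrm{Id}-\Gamma$ is bounded by the following four contributions.
\begin{itemize}
\item The diagonal entry is $O(1/N)$.
\item Replacing the sine by its argument costs $O(N^{-3})$ in fewer than $16n$ entries.
\item Replacing $(y_k-e_k)/(1+e_k)$ by $y_k$ costs at most $\pi e_k\le0.1\,\theta/N$ in each entry with $u_l=u_i\in\mathcal M$ and $|l-i|<2n$. There are at most $88N$ such entries.
\item Replacing $\bar p_k$ by $1$ costs $O(1/N)$ in fewer than $2R$ entries.
\end{itemize}
The total is at most $9\theta+O(1/N)$, which is less than $1$ for large $m$. Thus $\Sigma-\Gamma$ is diagonally dominant with positive diagonal, and the claim follows.

\emph{Step 3: the new sequence.} For $u\in\mathcal U_{22}$ let $Z$ be a centered Gaussian sequence with covariance $\Sigma(u)$, independent of the variables of Step 1. Put
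$$B_i=\max\{\ind\{Z_i>0\},\zeta_i(u_i)\},\qquad Y_i(u)=u_i+B_i.$$
Standard jointly normal variables with correlation $r$ are both nonpositive with probability $1/4+(\arcsin r)/(2\pi)$ (Sheppard's formula). By the choice of $r_k$,
\begin{equation}
\P(B_i=0)=\frac\rho2,\qquad\P(B_0=B_k=0)=\frac{\rho^2}4\bigl(1+y_k(u_0,u_k)\bigr). \label{B}
\end{equation}
Take $U\in\mathcal U_{11}$ from Lemma 3, with $(\X,U^0,U)$ independent of the variables of Step 1. Perform the above construction conditionally, with $u=U$, and denote the result by $Y$.

The sequence $Y$ is strictly stationary. Given $U$, the families $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge8n}$ are independent, and their laws depend only on $(U_i)_{i\le0}$ and $(U_i)_{i\ge8n}$, respectively. Hence $Y$ is $8n$-dependent.

By Pitt's theorem \cite{P1982}, jointly Gaussian variables with nonnegative covariances are associated. So $Y(u)$ is associated for each $u$. Let $f$ be a nondecreasing function of the coordinates from a finite set $T$. Then $\Phi(u)=\E f(Y(u))$ depends only on $(u_i)_{i\in T}$. Suppose that $u,u'\in\mathcal U_{22}$ differ only at $i$ and that $u_i<u_i'$. The laws of $(Y_l(u))_{l\ne i}$ and $(Y_l(u'))_{l\ne i}$ coincide, while $Y_i(u)\le u_i+1\le Y_i(u')$. Hence $\Phi(u)\le\Phi(u')$.

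Now let $u,u'\in\mathcal U_{11}$ and $u\le u'$ on $T$. Replace $u_i$ by $u_i'$ for one $i\in T$ at a time. Every term of an intermediate sequence is taken from $u$ or from $u'$, so this sequence lies in $\mathcal U_{22}$. Again $\Phi(u)\le\Phi(u')$. A nondecreasing function on a finite subset of $\mathbb R^T$ extends to a bounded nondecreasing function on $\mathbb R^T$. Thus \textsf{(P)} shows that $Y$ is associated.

Let $F_Y$ be the distribution function of $Y_0$, and let $V_i'$ be new independent variables, uniform on $[0,1]$. Set
$$X_i'=F_Y(Y_i-1)+V_i'\bigl(F_Y(Y_i)-F_Y(Y_i-1)\bigr).$$
This is a nondecreasing function of $(Y_i,V_i')$. The sequence $\X'$ is therefore associated. It is also strictly stationary and $8n$-dependent, and it has uniform marginals.

\emph{Step 4: the laws of pairs.} For $k\ge8n$ the variables $X_0'$ and $X_k'$ are independent, so let $1\le k<8n$. The pair $(Y_0,Y_k)$ is obtained from $(U_0,U_k)$ by adding Bernoulli variables with the conditional law (\ref{B}). Let $(Y_0^0,Y_k^0)$ be obtained in the same way from $(U_0^0,U_k^0)$. By Lemma 3, the total variation distance between these two pairs is negligible, uniformly in $k$.

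Let also $(\widetilde Y_0,\widetilde Y_k)$ be obtained from $(U_0^0,U_k^0)$ by adding two Bernoulli variables with mean $1-\rho/2$, independent of each other and of everything else. The variables $Y_0^0,Y_k^0,\widetilde Y_0,\widetilde Y_k$ all have the distribution function $F$, whose atoms are at least $1/(3N)$. Given $U_0^0$, the event $\{Y_0^0\le s\}$ is determined unless $U_0^0=s$, and similarly for the index $k$. Hence (\ref{B}) gives
\begin{equation}
\P(Y_0^0\le s,Y_k^0\le t)=\P(\widetilde Y_0\le s,\widetilde Y_k\le t)+\theta N^{-3}w_kb(s)b(t),\qquad0\le s,t\le N+1. \label{pair}
\end{equation}
Put $\beta(s)=1-F(s)-F(s-1)$, so that $b(s)-b(s-1)=(F(s)-F(s-1))\beta(s)$. Taking differences in (\ref{pair}), we find for $1\le s,t\le N+1$
\begin{align}
\P(Y_k^0\le t\,|\,Y_0^0=s)&=\P(\widetilde Y_k\le t\,|\,\widetilde Y_0=s)+\theta N^{-3}w_k\beta(s)b(t), \label{condl}\\
\frac{\P(Y_0^0=s,Y_k^0=t)}{\P(Y_0^0=s)\P(Y_k^0=t)}&=\frac{\P(\widetilde Y_0=s,\widetilde Y_k=t)}{\P(\widetilde Y_0=s)\P(\widetilde Y_k=t)}+\theta N^{-3}w_k\beta(s)\beta(t). \label{dens}
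\end{align}

Since $\X$ satisfies \SI, the function $\P(\widetilde Y_k\le t\,|\,X_0=x)$ is nonincreasing in $x$. Its average over $\{x:\lceil mx\rceil=\lceil u/m\rceil\}$ equals $\P(\widetilde Y_k\le t\,|\,U_0^0=u)$, which is thus nonincreasing in $u$. The first term on the right of (\ref{condl}) is a convex combination of these probabilities over $u\in\{s-1,s\}\cap[1,N]$. So it is nonincreasing in $s$.

For $1\le s,t\le N$ we have $\beta(s)-\beta(s+1)\ge1/N$, $\;b(t)\ge1/(6N)$, and $w_k\ge1/(8n)$. Consequently, the left-hand side of (\ref{condl}) drops by at least $\theta N^{-7}/48$ when $s$ is replaced by $s+1$. Passing to $(Y_0,Y_k)$ changes these conditional probabilities negligibly. Hence, for large $m$, $\P(Y_k\le t\,|\,Y_0=s)$ is nonincreasing in $s$ for every $t$. By linear interpolation in $t$, $\P(X_k'\le y\,|\,X_0'=x)$ is nonincreasing in $x$ for every $y$. The same argument applies with the indices $0$ and $k$ interchanged, so $\X'$ satisfies \SI.

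The pair $(X_0',X_k')$ has a piecewise constant density whose values differ negligibly from those in (\ref{dens}). The first term on the right of (\ref{dens}) is a convex combination of values of $\bar p_k$, and $|\beta|\le1$. This proves (b) and shows that $\X'\in\mathcal C$.

If $U_i=U_i^0$, then $|X_i-U_i/N|\le1/m$. Also $|X_i'-U_i/N|\le3/N$, because $F_Y-F$ is negligible. This proves (a).

\emph{Step 5: a large increment.} For each $u$ with $u,u+1\in\mathcal M$, let $E_u$ be the event that $\eta_{l,u}=1$ for some $l\in(-n,0]$, while $\eta_{l,v}=0$ for all $v\in\mathcal M\setminus\{u\}$ and $l\in(-2n,n]$. These events are disjoint, and
$$\sum_u\P(E_u)=(|\mathcal M|-1)\bigl(1-(1-\delta)^n\bigr)(1-\delta)^{3n(|\mathcal M|-1)}\longrightarrow\frac\theta{300}\,e^{-\theta/100}>\frac\theta{400}.$$
On $E_u$ we have $\zeta_i(u)=1$ and $\zeta_i(u+1)=0$ for $1\le i\le n$. The number of such $i$ with $Y_i=u+1$ then equals
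$$\nu_u=\sum_{i=1}^n\bigl(\ind\{U_i=u\}+\ind\{U_i=u+1,\,Z_i\le0\}\bigr).$$
The variable $\nu_u$ is independent of $E_u$, and $\E\nu_u=3N/2+o(1)$. Each summand has variance $O(1/N)$. Two summands at distance $k$ have covariance $O(N^{-2})$ if $1\le k<R$. If $k\ge R$, the covariance is $O(N^{-3})$, since $\bar p_k=1$ and $r_k=O(1/N)$. So $\nu_u$ has variance $O(N)$, and $\P(\nu_u\ge7N/5)\to1$ uniformly in $u$.

On $E_u\cap\{\nu_u\ge7N/5\}$ the interval $I=(F_Y(u),F_Y(u+1)]$ almost surely contains at least $7N/5$ of the points $X_1',\dots,X_n'$. Since $n|I|=N+o(1)$ and $N=\sqrt n$, this proves (c). $\square$

\textbf{Proof of Theorem 2}. For $k\ge8$ the largest $m$ with $8m^4\le k$ satisfies $k<128m^4$ and $a_{8m^4}\ge a_k$. Hence there is $\theta\in(0,1/10]$ such that
\begin{equation}
a_{8m^4}\ge4\theta m^{-6} \label{scales}
\end{equation}
for infinitely many $m$. Let $\X^{(0)}$ be a sequence of independent uniform variables. Obtain $\X^{(j)}$ from $\X^{(j-1)}$ by Lemma 4 with a sufficiently large $m=m_j$ satisfying (\ref{scales}), where $m_1\ge2$ and $m_{j+1}\ge m_j^5$. The recursion can be continued indefinitely, because (b) gives $d_k(\X^{(j)})\le2\theta\sum_{l\le j}m_l^{-6}\le1/2$. Moreover, if $l(k)$ is the first index $l$ with $8m_l^4>k$, then by (b) and (\ref{scales})
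\begin{equation}
d_k(\X^{(j)})\le4\theta m_{l(k)}^{-6}\le\min\{a_k,\;10k^{-3/2}\},\qquad j,k\in\mathbb N. \label{final}
\end{equation}

By (a) and the Borel--Cantelli lemma, $X_i=\lim_jX_i^{(j)}$ exists almost surely. The sequence $\X$ is strictly stationary and associated, and it has uniform marginals. The copulas of its pairs are pointwise limits of separately concave copulas, so \SI\ holds. From (\ref{final}) we get
$$\cov(X_0,X_k)\le h_k\le\min\{a_k,10k^{-3/2}\}.$$
As shown in the proof of Theorem 1, the finite-dimensional distributions of $G_n$ then converge to those of a centered Gaussian process $G$ with covariance (\ref{limcov}). By (\ref{var}), $\E(G(t)-G(s))^2=O(|t-s|^{1/3})$. So $G$ can be taken continuous.

Put $n_j=m_j^4$. By (a), with probability at least $1-n_j\sum_{l>j}m_l^{-1}\ge1-2/m_j$ we have $|X_i-X_i^{(j)}|\le4m_j^{-5}$ for all $1\le i\le n_j$. Extend the interval $I$ from (c) by $5m_j^{-5}$ on both sides. This increases $n_j|I|$ by at most $10/m_j$. Therefore
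\begin{equation}
\liminf_{j\to\infty}\P\Bigl(\sup_{|t-s|\le3m_j^{-2}}|G_{n_j}(t)-G_{n_j}(s)|\ge\frac14\Bigr)\ge\frac\theta{400}. \label{jump}
\end{equation}
If the sequence $G_n$ were tight in $D([0,1])$, it would converge weakly to the continuous process $G$. The supremum in (\ref{jump}) would then tend to zero in probability, a contradiction. $\square$

\renewcommand{\refname}{\normalsize\textbf{References}}
\begin{thebibliography}{99}

\bibitem{B1968} P. Billingsley. \emph{Convergence of Probability Measures}. Wiley, New York, 1968.

\bibitem{BS2007} A.\,V. Bulinski, A.\,P. Shashkin. \emph{Limit Theorems for Associated Random Fields and Related Systems}. World Scientific, Singapore, 2007.

\bibitem{D2014} V. Demichev. An optimal estimate for the covariance of indicator functions of associated random variables. \emph{Theory Probab. Appl.}, \textbf{58} (2014), 675--683.

\bibitem{D2015} V. Demichev. On the invariance principle for empirical processes of associated sequences. arXiv:1509.07602, 2015.

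\bibitem{EPW1967} J.\,D. Esary, F. Proschan, D.\,W. Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.}, \textbf{38} (1967), 1466--1474.

\bibitem{FN1971} D.\,Kh. Fuk, S.\,V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.}, \textbf{16} (1971), 643--660.

\bibitem{H1963} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, \textbf{58} (1963), 13--30.

\bibitem{L2000} S. Louhichi. Weak convergence for empirical processes of associated sequences. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{36} (2000), 547--567.

\bibitem{M2004} P. Matu{\l}a. A note on some inequalities for certain classes of positively dependent random variables. \emph{Probab. Math. Statist.}, \textbf{24} (2004), 17--26.

\bibitem{N2006} R.\,B. Nelsen. \emph{An Introduction to Copulas}. Second edition. Springer, New York, 2006.

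\bibitem{N1980} C.\,M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.}, \textbf{74} (1980), 119--128.

\bibitem{P1982} L.\,D. Pitt. Positively correlated normal variables are associated. \emph{Ann. Probab.}, \textbf{10} (1982), 496--499.

\bibitem{SY1996} Q.-M. Shao, H. Yu. Weak convergence for weighted empirical processes of dependent sequences. \emph{Ann. Probab.}, \textbf{24} (1996), 2098--2127.

\bibitem{Y1993} H. Yu. A Glivenko--Cantelli lemma and weak convergence for empirical processes of associated sequences. \emph{Probab. Theory Related Fields}, \textbf{95} (1993), 357--370.

\end{thebibliography}

\end{document}
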